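# A SHORT CONVERGENCE PROOF FOR GREEDY COORDINATE DESCENT IN LASSO PENALIZED REGRESSION

Claude

*Autonomous unpublished manuscript*

Greedy coordinate descent fits a lasso penalized least squares model by repeatedly minimizing along the coordinate of steepest descent. A theorem of Wu and Lange states that all cluster points of the iterates minimize the objective function. This paper gives a short and elementary proof. Each update erases the largest violation of the optimality conditions and perturbs the other violations by an amount tending to zero. The sum of the violations therefore tends to zero, and the theorem follows. The argument needs no semicontinuity, no case analysis of signs and no counting of unproductive steps. Combined with Hoffman's error bound, the same inequalities show that the iterates converge geometrically, even when there are many minimum points.

*Key words and phrases.* Lasso, coordinate descent, greedy, Gauss–Southwell rule, convergence.

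**1. Introduction.** This paper revisits the convergence of greedy coordinate descent for the lasso [Tibshirani (1996) and Wu and Lange (2008)]. Consider a regression problem with $n$ cases and $p$ predictors. Let $y$ be the response vector, and let $X$ be the design matrix with columns $X_0,\ldots,X_p$, where $X_0$ consists of 1's. The parameter vector $\theta=(\theta_0,\ldots,\theta_p)^t$ is estimated by minimizing

$$
f(\theta)=\tfrac12\|y-X\theta\|_2^2+\sum_{j=0}^p\lambda_j|\theta_j|. \tag{1}
$$

Here $\lambda_0=0$, so the intercept goes unpenalized, and $\lambda_j=\lambda>0$ for $j\ge1$. We place no restriction on $n$, $p$ or the rank of $X$.

Cyclic coordinate descent for this problem is covered by Tseng (2001) and Khare and Rajaratnam (2014). Tseng and Yun (2009) treat greedy rules that favor a long step or a large predicted decrease. The rule of interest here favors a steep slope instead [Shevade and Keerthi (2003) and Wu and Lange (2008)]. Nutini et al. (2015) call it the GS-s rule and point out its central difficulty: the chosen step can be arbitrarily short. A coefficient with a steep slope may lie next to the kink of its penalty and be stopped there almost at once.

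The only earlier proof we know for this exact algorithm is that of Wu and Lange (2008). It combines upper semicontinuity of the steepest slope, a characterization of stationary points, a quadratic majorization and an argument by contradiction. As Section 3 explains, it also needs a supplement to cover short steps. The closest later work is that of Karimireddy et al. (2019). They alter the algorithm so that no coefficient can cross 0 in one update, classify steps as good or bad, and show that at least half of the steps are good when the algorithm starts at the origin. Counting arguments appear earlier in Lin's (2001) analysis of a related rule for support vector machines.

We avoid the difficulty by never asking how much decrease a steep slope buys. An exact update makes its own coordinate optimal, however short the step. It is therefore natural to measure progress by the total violation of the optimality conditions. This quantity is the analog of the $\ell_1$ norm of the residual, a classical measure of progress for Gauss–Southwell relaxation of diagonally dominant linear systems; see Frommer and Szyld (2022). In our setting the descent of $f(\theta)$ takes the place of diagonal dominance.

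Section 2 describes the algorithm, Section 3 states the results, and Section 4 comments on the method. The proofs appear in the Appendix.

**2. Greedy coordinate descent for $\ell_2$ regression.** Let $e_j$ be the $j$th coordinate vector. The forward and backward directional derivatives of the objective function (1) are

$$
d_{\pm e_j}f(\theta)=\mp X_j^t(y-X\theta)+\lambda_j\lim_{\tau\downarrow0}\frac{|\theta_j\pm\tau|-|\theta_j|}{\tau}. \tag{2}
$$

The last term depends on $\theta$ only through $\theta_j$, and we never need its value. Define the *violation* of coordinate $j$ by

$$
v_j(\theta)=\max\{0,\,-d_{e_j}f(\theta),\,-d_{-e_j}f(\theta)\}.
$$

The algorithm starts from an arbitrary point $\theta^0$. At the iterate $\theta^m$ it selects a coordinate $k$ having the most negative directional derivative, with ties broken in any manner. It then minimizes $f$ exactly over $\theta_k$ to obtain $\theta^{m+1}$. When no coordinate directional derivative is negative, we put $\theta^{m+1}=\theta^m$ and let $k$ be arbitrary. In either event,

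$$
v_k(\theta^m)=\max_j v_j(\theta^m),\qquad v_k(\theta^{m+1})=0,\qquad \theta_j^{m+1}=\theta_j^m\ \text{ for } j\ne k. \tag{3}
$$

The middle equality holds because no directional derivative can be negative at the minimum of a function of one variable.

**3. Convergence of the algorithm.** Our main purpose is to give a new proof of the following result, which is Proposition 1 of Wu and Lange (2008).

PROPOSITION 1. *All cluster points of the sequence $\theta^m$ minimize $f(\theta)$. In particular, the limit of the sequence is a minimum point whenever it exists. When $f(\theta)$ has only one minimum point, $\theta^m$ converges to that point.*

A small example shows why we depart from the original argument. That argument asserts that an update with directional derivative $-s$ lowers $f(\theta)$ by at least $s^2/(2b)$, where $b=\max_j\|X_j\|_2^2$. Take $n=2$, $p=1$, $y=\mathbf 0$, $X_1=(1,-1)^t$ and $\lambda=2$, so that

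$$
f(\theta)=\theta_0^2+\theta_1^2+2|\theta_1|.
$$

For $\varepsilon>0$ the algorithm moves from $(1,\varepsilon)$ to the nonoptimal point $(1,0)$. The decrease is $2\varepsilon+\varepsilon^2$, whereas $s^2/(2b)=(1+\varepsilon)^2$. The bound fails because the majorizing quadratic behind it is valid on one side of 0 and attains its minimum on the other. Our proof uses no bound of this kind.

Wu and Lange leave the rate of convergence undetermined. The inequalities in our proof supply a rate and also remove the hypothesis of uniqueness.

PROPOSITION 2. *The sequence $\theta^m$ always converges to a minimum point $\theta^\infty$. There is a constant $\gamma\in(0,1)$ such that $f(\theta^m)-f(\theta^\infty)=O(\gamma^m)$ and $\|\theta^m-\theta^\infty\|_2=O(\gamma^{m/2})$.*

The proof of Proposition 1 is self-contained and independent of Proposition 2. The proof of Proposition 2 invokes the error bound of Hoffman (1952). This use of Hoffman's bound is standard; see Luo and Tseng (1992) for coordinate descent and Bolte et al. (2017) for the lasso.

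**4. Discussion.** The proof of Proposition 1 rests on two inequalities. The first, (A.2), comes from expanding a square. Its consequence (A.3) is a familiar estimate for exact coordinate minimization [Luo and Tseng (1992) and Khare and Rajaratnam (2014)]. The second, the recursion (A.4), is responsible for the simplification. It holds at every iteration, whether the updated coefficient keeps its sign, changes its sign or lands on 0. Nutini et al. (2015) also exploit the fact that an exact update annihilates its own partial derivative, but they use it to sharpen rates for smooth sparse problems.

The proof shows in passing that the violations tend to 0 along the entire sequence. Hence, a program that stops when all violations fall below a positive tolerance must terminate. The proof also tolerates approximate selection. If the chosen violation is at least a fixed fraction $\alpha>0$ of the largest, one merely replaces the constant $\rho$ in (A.4) by $1-\alpha/(p+1)$.

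We make no claim that the rate in Proposition 2 is sharp. Our constant $\gamma$ involves $p$ explicitly, while the rates of Karimireddy et al. (2019) for their altered algorithm do not. It would be interesting to know whether such rates hold for the unaltered algorithm.

## APPENDIX: CONVERGENCE THEORY

*Proof of Proposition 1.* Expanding the square in (1) gives

$$
f(\theta+u)-f(\theta)=\tfrac12\|Xu\|_2^2+\sum_{j=0}^p\Big[-u_jX_j^t(y-X\theta)+\lambda_j|\theta_j+u_j|-\lambda_j|\theta_j|\Big]. \tag{A.1}
$$

The $j$th bracket is a convex function of $u_j$. It vanishes at 0, and its forward and backward directional derivatives there are the numbers (2). It is therefore at least $-v_j(\theta)|u_j|$, and

$$
f(\theta+u)\ge f(\theta)+\tfrac12\|Xu\|_2^2-\sum_{j=0}^p v_j(\theta)|u_j|. \tag{A.2}
$$

We first show that the changes $\delta_m=\|X\theta^{m+1}-X\theta^m\|_2$ in the fitted values die out. Take $\theta=\theta^{m+1}$ and $u=\theta^m-\theta^{m+1}$ in (A.2). Every term of the sum vanishes by (3), so

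$$
\tfrac12\delta_m^2\le f(\theta^m)-f(\theta^{m+1}). \tag{A.3}
$$

The values $f(\theta^m)$ are thus nonincreasing. Since they are nonnegative, $\delta_m\to0$.

Now consider the total violation $V_m=\sum_{j=0}^p v_j(\theta^m)$. The update erases the violation of coordinate $k$, which is at least $V_m/(p+1)$. For $j\ne k$ the parameter $\theta_j$ does not move, so only the first term of (2) changes. By the Cauchy–Schwarz inequality, $v_j$ grows by at most $\|X_j\|_2\,\delta_m$. Hence,

$$
V_{m+1}\le\rho V_m+c\,\delta_m,\qquad\text{where }\ \rho=\frac{p}{p+1},\quad c=\sum_{j=0}^p\|X_j\|_2. \tag{A.4}
$$

If $\delta_m\le\varepsilon$ for all $m\ge M$, then iterating (A.4) gives $V_m\le\rho^{m-M}V_M+c\varepsilon/(1-\rho)$ for $m\ge M$. It follows that $V_m\to0$.

Finally, for any point $\eta$, inequality (A.2) yields

$$
f(\eta)\ge f(\theta^m)-V_m\|\eta-\theta^m\|_\infty. \tag{A.5}
$$

Along a subsequence converging to a cluster point $\theta^*$, the right-hand side tends to $f(\theta^*)$. Thus $\theta^*$ is a minimum point, and the first two assertions hold. For the third, note that $f(\theta^m)\le f(\theta^0)$. The penalty then bounds $\theta_1^m,\ldots,\theta_p^m$, and the sum of squares in turn bounds $\theta_0^m$. A bounded sequence with only one possible cluster point converges to it. $\square$

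*Proof of Proposition 2.* The bounded sequence $\theta^m$ has a cluster point $\theta^*$, and $\theta^*$ is a minimum point. Put $F_m=f(\theta^m)-f(\theta^*)$. We begin by bounding $F_m$ in terms of $V_m$.

Hoffman's (1952) bound reads as follows. If $a_1,\ldots,a_N$ are affine functions and the set $S=\{\theta:a_i(\theta)\le0\text{ for all }i\}$ is nonempty, then there is a constant $H$ such that every $\theta$ satisfies

$$
\min_{\eta\in S}\|\eta-\theta\|_\infty\le H\max\{0,a_1(\theta),\ldots,a_N(\theta)\}.
$$

To apply it, write the expansion (A.1) about $\theta^*$ as

$$
f(\theta)-f(\theta^*)=\tfrac12\|X(\theta-\theta^*)\|_2^2+P(\theta).
$$

The sum of brackets $P(\theta)$ is a maximum of finitely many affine functions. It is nonnegative because every $v_j(\theta^*)=0$. Let the $a_i$ consist of these affine functions and the entries of $\pm X(\theta-\theta^*)$. Then $S$ is the set of minimum points, and

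$$
\min_{\eta\in S}\|\eta-\theta^m\|_\infty\le H\max\{\sqrt{2F_m},\,F_m\}\le B\sqrt{F_m},
$$

where $B=H\max\{\sqrt2,\sqrt{F_0}\}$. Substituting the closest $\eta\in S$ in (A.5) gives $F_m\le BV_m\sqrt{F_m}$, that is,

$$
F_m\le B^2V_m^2. \tag{A.6}
$$

Next square (A.4). Convexity of the square function and inequality (A.3) imply

$$
V_{m+1}^2\le\rho V_m^2+\frac{c^2\delta_m^2}{1-\rho}\le\rho V_m^2+K(F_m-F_{m+1}),\qquad K=\frac{2c^2}{1-\rho}>0.
$$

In view of (A.6), the quantity $E_m=V_m^2+KF_m$ therefore satisfies

$$
E_{m+1}\le E_m-(1-\rho)V_m^2\le\gamma E_m,\qquad\gamma=1-\frac{1-\rho}{1+KB^2}.
$$

Consequently $F_m=O(\gamma^m)$, and $\delta_m=O(\gamma^{m/2})$ by (A.3).

An update of a coordinate $k$ with $X_k\ne\mathbf 0$ has length $\delta_m/\|X_k\|_2$. A coordinate with $X_k=\mathbf 0$ moves at most once, namely to 0. Hence, $\|\theta^{m+1}-\theta^m\|_2=O(\gamma^{m/2})$. Summing the geometric tail shows that $\theta^m$ has a limit $\theta^\infty$ with $\|\theta^m-\theta^\infty\|_2=O(\gamma^{m/2})$. By Proposition 1 this limit is a minimum point. $\square$
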